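\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem*{hyp}{Hypotheses}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\rho}{\varrho}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\BD}{\mathcal{BD}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\Tr}{\ensuremath{(\mathrm{T}_{\rho})}}
\newcommand{\Qc}{\ensuremath{(\mathrm{Q}_{c})}}

\begin{document}

\title{Block operator matrices with Lipschitz feedback and their boundary relations}
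\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.} We study the block operator matrices of Staffans and Weiss with a nonlinear feedback which is Lipschitz continuous, strongly monotone and vanishes at the origin. We prove that a realization of an abstract wave or Maxwell operator has this form if and only if its boundary relation is maximal monotone, contains the origin and satisfies a Cauchy--Schwarz type inequality for pairs of increments. The least possible Lipschitz distance of the feedback from the identity is determined exactly by a trace norm inequality. The case of distance zero is Trostorff's characterization by selfadjoint maximal monotone relations. We also determine the boundary relations of the full linear Staffans--Weiss class, which contains an additional monotone operator.
\end{abstract}

{\footnotesize\noindent\textbf{Mathematics subject classification 2020:} 47H05, 47B44, 47N20, 93B52}

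\tableofcontents

\section{Introduction}

Let $E,H,U$ be Hilbert spaces and let $E_0$ be a Hilbert space which is densely and continuously embedded in $E$. Let $L\in L(E_0,H)$ and $K\in L(E_0,U)$ be such that $\binom{L}{K}$ is closed as an operator in $E$, and write $L^\diamond,K^\diamond$ for the dual operators. Staffans and Weiss \cite{SW} showed that the part in $E\oplus H$ of
\begin{equation}\label{eq:linear}
\begin{pmatrix}K^\diamond K&-L^\diamond\\ L&0\end{pmatrix}
\end{equation}
is maximal monotone, and they based a class of scattering passive systems on it. In boundary control problems for the wave equation or Maxwell's equations, this operator is a restriction of a matrix $\A=\left(\begin{smallmatrix}0&D\\ G&0\end{smallmatrix}\right)$ of differential operators without boundary conditions. All maximal monotone restrictions of $\A$, linear or not, are parametrized by the maximal monotone relations $h$ on a boundary data space \cite{Tr14}; see also \cite{PT,Tr23}. Trostorff \cite[Theorem 3.2]{Tr15} proved that the matrices \eqref{eq:linear}, under a compatibility hypothesis on $L$ and $K$, correspond precisely to the selfadjoint $h$. He suggested that this might lead towards nonlinear problems.

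In this article we solve the characterization problem for the nonlinear matrices
\begin{equation}\label{eq:nonlinear}
\begin{pmatrix}K^\diamond (1+F)K&-L^\diamond\\ L&0\end{pmatrix},
\end{equation}
where $F:U\to U$ has Lipschitz constant at most $\rho<1$ and $F(0)=0$. They arise when the system $\dot u=L^\diamond w+K^\diamond e$, $\dot w=-Lu$ is closed by the feedback $e=-(1+F)(Ku)$. Up to a rescaling of $K$, this covers every strongly monotone Lipschitz feedback vanishing at the origin. Only $h$ is given, so the space $E_0$, the trace operator $K$ and the feedback all have to be constructed.

We show that a restriction of $\A$ has the form \eqref{eq:nonlinear} if and only if its boundary relation $h$ is maximal monotone, contains $(0,0)$ and satisfies
\[
\sqrt{1-\rho^2}\,\big\|\big(\ip{x_i}{y_j}\big)_{i,j}\big\|_1\le\sum_i\Re\ip{x_i}{y_i}
\]
for all finite families of differences $(x_i,y_i)$ of elements of $h$, where $\|\cdot\|_1$ is the trace norm. For $\rho=0$ this is the theorem of \cite{Tr15}. Moreover, the compatibility hypothesis holds automatically whenever \eqref{eq:nonlinear} defines a restriction of $\A$. If $\rho<1$ is not prescribed, the trace norm condition can be replaced by an inequality for just two differences. With the same tools we treat the additional operator of \cite{SW} which was left out in \cite{Tr15}, as well as matrices \eqref{eq:nonlinear} which do not stem from boundary conditions.

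Passive systems with monotone nonlinearities have been studied in \cite{HP,SiW,SWT}. There the system and the nonlinearity are given and well-posedness is proved, whereas we are concerned with the converse question. Our answer rests on a factorization $h=T^*(1+F)T$ with a closed linear operator $T$. For linear sectorial operators and relations such factorizations are known, see \cite[Chapter VI]{Kato}, \cite{BG} and \cite{HS}. They start from the quadratic form of $h$, which is not available in the nonlinear case. We replace it by a separation argument of the kind used for factoring linear operators through Hilbert spaces \cite{Pisier}, and by the method of linearizing Lipschitz maps with invariant means \cite[Chapter 7]{BL}. The closest nonlinear result known to us is due to Borchard and Wachsmuth \cite[Theorem 2.6]{BW}: a Banach space with a strongly monotone Lipschitz map into its dual is isomorphic to a Hilbert space. In that result the space is given and the map is defined on all of it, while here the space has to be found from a multivalued, partially defined relation.

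Section 2 collects the required facts on monotone relations, boundary data spaces and block operator matrices. The characterizations (Theorems \ref{thm:main} and \ref{thm:two}) are stated and proved in Section 3. Section 4 discusses their sharpness and contains the two extensions.

All Hilbert spaces are complex. Inner products $\ip{\cdot}{\cdot}$ are conjugate linear in the first argument, and $|\cdot|$ stands for the norm. For a closed operator $T$ we write $\D_T$ for $\D(T)$ with the graph norm. The dual $V'$ of a Hilbert space $V$ carries the conjugate scalar multiplication, so that $v\mapsto\ip{v}{\cdot}$ is linear.

\section{Preliminaries}

\subsection{Maximal monotone relations and their increments}

Let $Y$ and $U$ be Hilbert spaces. For $0\le\rho<1$ we denote by $\Lip_\rho(U)$ the set of all maps $F:U\to U$ with $F(0)=0$ and Lipschitz constant at most $\rho$.

\begin{defn}
Let $h\subseteq Y\oplus Y$. We write $\D(h)$ for the set of first components of elements of $h$, and $1+\lambda h\coloneqq\{(x,x+\lambda y)\,|\,(x,y)\in h\}$. The elements of
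\[
\Delta h\coloneqq\{(x-x',y-y')\,|\,(x,y),(x',y')\in h\}
\]
are the \emph{increments} of $h$. Put $p(x,y)\coloneqq\Re\ip xy$. The relation $h$ is \emph{monotone} if $p\ge0$ on $\Delta h$, and \emph{maximal monotone} if in addition it has no proper monotone extension. Let $0\le\rho<1$ and $c\ge1$. A monotone relation $h$ \emph{satisfies} \Tr{} if
\[
\sqrt{1-\rho^2}\,\big\|\big(\ip{x_i}{y_j}\big)_{i,j=1}^n\big\|_1\le\sum_{i=1}^np(x_i,y_i)
\qquad\big(n\in\mathbb N,\ (x_1,y_1),\dots,(x_n,y_n)\in\Delta h\big),
\]
where repetitions are allowed. It \emph{satisfies} \Qc{} if
\[
|\ip{x}{y'}|^2\le c^2\,p(x,y)\,p(x',y')\qquad\big((x,y),(x',y')\in\Delta h\big).
\]
We refer to $(\ip{x_i}{y_j})_{i,j}$ as the \emph{Gram matrix} of the family.
\end{defn}

We shall use four classical results.

\begin{thm}\label{thm:tools}\leavevmode
\begin{enumerate}[(a)]
\item \textup{(Minty \cite{Minty})} A monotone relation $h\subseteq Y\oplus Y$ is maximal monotone if and only if $1+\lambda h$ is onto for one, equivalently for all, $\lambda>0$. In this case $(1+\lambda h)^{-1}$ is a map on $Y$ with Lipschitz constant at most $1$.
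\item \textup{(Zarantonello, see \cite[Section 25.4]{Zeidler})} Let $V$ be a Hilbert space and let $\Phi:V\to V'$ be Lipschitz continuous with $\Re(\Phi u-\Phi v)(u-v)\ge\alpha|u-v|^2$ for some $\alpha>0$ and all $u,v\in V$. Then $\Phi$ is bijective and $\Phi^{-1}$ is Lipschitz continuous.
\item \textup{(Kirszbraun, see \cite[Chapter 1]{BL})} A Lipschitz map from a subset of $U$ into $U$ extends to $U$ with the same Lipschitz constant.
\item \textup{(see \cite[Appendix C]{BL})} On the bounded real functions on an abelian group there is a positive, translation invariant linear functional $\mathfrak m$ with $\mathfrak m(1)=1$.
\end{enumerate}
\end{thm}

For a closed linear operator $T:\D(T)\subseteq Y\to U$, not necessarily densely defined, and $F\in\Lip_\rho(U)$ we set
\[
T^*(1+F)T\coloneqq\big\{(x,y)\in\D(T)\times Y\,\big|\,\forall z\in\D(T):\ip yz=\ip{(1+F)(Tx)}{Tz}\big\}.
\]

\begin{lem}\label{lem:dense}
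The relation $T^*(1+F)T$ is monotone, and its domain is dense in $\D_T$.
\end{lem}
\begin{proof}
Every increment $(x,y)$ satisfies $p(x,y)\ge(1-\rho)|Tx|^2\geq 0$. By Theorem \ref{thm:tools}(b), the formula $(\Phi x)(z)\coloneqq\ip xz+\ip{(1+F)(Tx)}{Tz}$ defines a homeomorphism $\Phi:\D_T\to\D_T'$. The domain in question is the preimage under $\Phi$ of $\{\ip f\cdot_Y\,|\,f\in Y\}$. This subspace is dense in $\D_T'$, since it separates the points of $\D_T$.
\end{proof}

\subsection{Boundary data spaces and boundary relations}

We fix Hilbert spaces $E,H$ and densely defined closed linear operators $G_0:\D(G_0)\subseteq E\to H$ and $D_0:\D(D_0)\subseteq H\to E$ with $G_0\subseteq G\coloneqq-D_0^*$. Then $D_0\subseteq D\coloneqq-G_0^*$. One may think of $G$ and $D$ as gradient and divergence on an open set, with the index $0$ indicating vanishing boundary values. We put
\[
\A:\D(G)\times\D(D)\subseteq E\oplus H\to E\oplus H,\qquad(u,w)\mapsto(Dw,Gu).
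\]
The \emph{boundary data spaces} $\BD(G)$ and $\BD(D)$ are the orthogonal complements of $\D(G_0)$ in $\D_G$ and of $\D(D_0)$ in $\D_D$. They coincide with the kernels of $1-DG$ and $1-GD$, respectively, and $D$ maps $\BD(D)$ unitarily onto $\BD(G)$, see \cite[Section 5.2]{PTW}. With the orthogonal projections $\pi_{\BD(G)}$ and $\pi_{\BD(D)}$ we define the surjections
\[
\gamma_0\coloneqq\pi_{\BD(G)}:\D_G\to\BD(G),\qquad\gamma_1\coloneqq D\pi_{\BD(D)}:\D_D\to\BD(G).
\]
They satisfy
\begin{equation}\label{eq:green}
\ip{Dw}{v}_E+\ip{w}{Gv}_H=\ip{\gamma_1w}{\gamma_0v}_{\BD(G)}\qquad(w\in\D(D),\ v\in\D(G)).
\end{equation}
Indeed, both sides vanish if $w\in\D(D_0)$ or $v\in\D(G_0)$, and for $w\in\BD(D)$, $v\in\BD(G)$ they agree because $GDw=w$.

For $h\subseteq\BD(G)\oplus\BD(G)$ let $A_h$ be the restriction of $\A$ to the pairs $(u,w)$ with $(\gamma_0u,\gamma_1w)\in h$. The \emph{boundary relation} $h$ is determined by $A_h$.

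\begin{thm}[{\cite[Theorem 3.1]{Tr14}}]\label{thm:bd}
A possibly nonlinear restriction $A\subseteq\A$ is maximal monotone if and only if $A=A_h$ for a maximal monotone relation $h$.
\end{thm}

\subsection{Block operator matrices with a nonlinear damping term}

For Hilbert spaces $E_0,U$ and operators $L\in L(E_0,H)$, $K\in L(E_0,U)$ we consider the following conditions. The first two are those of \cite{SW}, and the third is the compatibility hypothesis of \cite{Tr15}.

\begin{hyp}\leavevmode
\begin{itemize}
\item[(H1)] $E_0$ is densely and continuously embedded in $E$.
\item[(H2)] $\binom LK:E_0\subseteq E\to H\oplus U$ is closed.
\item[(H3)] $G_0\subseteq L\subseteq G$, and $K$ vanishes on $\D(G_0)$.
\end{itemize}
\end{hyp}

Under (H1) we regard $E$ as a subspace of $E_0'$, and we set $(L^\diamond w)(v)\coloneqq\ip{w}{Lv}$ and $(K^\diamond a)(v)\coloneqq\ip{a}{Kv}$. It is convenient to allow a general entry in the upper left corner of the matrix.

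\begin{defn}
Assume (H1). Let $L\in L(E_0,H)$ and let $M:E_0\to E_0'$ be Lipschitz continuous with $M(0)=0$. We call $(E_0,L,M)$ \emph{admissible} if there is $\alpha>0$ such that for all $u,v\in E_0$ we have $\Re(Mu-Mv)(u-v)\ge0$ and
\begin{equation}\label{eq:elliptic}
\Re(Mu-Mv)(u-v)+|u-v|_E^2+|L(u-v)|_H^2\ge\alpha|u-v|_{E_0}^2 .
\end{equation}
In this case we define
\[
\D(A_{L,M})\coloneqq\{(u,w)\in E_0\times H\,|\,Mu-L^\diamond w\in E\},\qquad A_{L,M}(u,w)\coloneqq(Mu-L^\diamond w,Lu).
\]
\end{defn}

Under (H1) and (H2) the norm of $E_0$ is equivalent to the graph norm of $\binom LK$. Hence $M=K^\diamond(1+F)K$ gives an admissible triple for every $F\in\Lip_\rho(U)$. We denote the resulting operator, which realizes \eqref{eq:nonlinear}, by $A_{L,K,F}$.

\begin{rem}\label{rem:classes}\leavevmode
\begin{enumerate}[(a)]
\item Let $N:U\to U$ with $N(0)=0$ be strongly monotone with constant $\alpha>0$ and Lipschitz continuous with constant $\beta\geq\alpha$. Expanding the square shows that $\alpha\beta^{-2}N-1\in\Lip_\rho(U)$ for $\rho=\sqrt{1-\alpha^2/\beta^2}$. So $K^\diamond NK$ takes the form $K^\diamond(1+F)K$ after rescaling $K$.
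\item The full class of \cite{SW} consists, up to sign and normalization, of the operators $A_{L,M}$ with $M=K^\diamond K+M_0$, where (H1) and (H2) hold and $M_0\in L(E_0,E_0')$ satisfies $\Re(M_0u)(u)\ge0$. These are exactly the admissible triples with linear $M$. Indeed, given such a triple, we write $\Re(Mu)(u)=|Ku|^2_{E_0}$ with $K\in L(E_0)$ and put $M_0\coloneqq M-K^\diamond K$. Then (H2) follows from \eqref{eq:elliptic}. The other direction is immediate.
\end{enumerate}
\end{rem}

For linear $M$ the next statement is contained in \cite[Theorem 1.4]{SW}.

\begin{prop}\label{prop:maxmon}
If $(E_0,L,M)$ is admissible, then $A_{L,M}$ is maximal monotone.
\end{prop}
\begin{proof}
On the increment given by $(u,w),(u',w')\in\D(A_{L,M})$, the function $p$ has the value $\Re(Mu-Mu')(u-u')\ge0$. Let $(f,g)\in E\oplus H$. By Theorem \ref{thm:tools}(b) there is $u\in E_0$ with $u+Mu+L^\diamond Lu=f+L^\diamond g$. With $w\coloneqq g-Lu$ we obtain $(1+A_{L,M})(u,w)=(f,g)$, and Theorem \ref{thm:tools}(a) applies.
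\end{proof}

\section{Main result}

\begin{thm}\label{thm:main}
Let $A\subseteq\A$ be a possibly nonlinear restriction and let $0\le\rho<1$. The following are equivalent.
\begin{enumerate}[(i)]
\item There are $E_0,U,L,K$ satisfying \textup{(H1)--(H3)} and $F\in\Lip_\rho(U)$ such that
\[
\D(A)=\{(u,w)\in E_0\times H\,|\,K^\diamond(1+F)(Ku)-L^\diamond w\in E\}.
\]
\item There are $E_0,U,L,K$ satisfying \textup{(H1)} and \textup{(H2)} and $F\in\Lip_\rho(U)$ such that $A=A_{L,K,F}$.
\item $A=A_h$ for a maximal monotone relation $h$ which contains $(0,0)$ and satisfies \Tr.
\end{enumerate}
\end{thm}

If the value of $\rho$ is not prescribed, two increments suffice.

\begin{thm}\label{thm:two}
Let $A\subseteq\A$. The statements of Theorem \ref{thm:main} hold for some $\rho<1$ if and only if $A=A_h$ for a maximal monotone relation $h$ which contains $(0,0)$ and satisfies \Qc{} for some $c\ge1$. Given $\rho$, one can take $c^2=\frac{1+\rho}{1-\rho}$. Given $c$, one can take $\rho=\sqrt{1-c^{-4}}$.
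\end{thm}

From now on we abbreviate $\sigma\coloneqq\sqrt{1-\rho^2}$. We first pass from block operator matrices to boundary relations. The following lemma adapts \cite[Lemmas 3.1 and 3.3]{Tr15}. Note that if $G_0\subseteq L\subseteq G$, then an element $u\in\D(G)$ lies in $E_0$ if and only if $\gamma_0u$ does, because $u-\gamma_0u\in\D(G_0)$.

\begin{lem}\label{lem:transfer}
Let $(E_0,L,M)$ be admissible with $G_0\subseteq L\subseteq G$ and $(Mu)(v)=(M\gamma_0u)(\gamma_0v)$ for all $u,v\in E_0$. Put $V\coloneqq E_0\cap\BD(G)$. Then $A_{L,M}=A_h$, where
\[
h=\{(x,y)\in V\times\BD(G)\,|\,\forall z\in V:\ip yz_{\BD(G)}=(Mx)(z)\}.
\]
\end{lem}
\begin{proof}
Let $(u,w)\in\D(A_{L,M})$ and $f\coloneqq Mu-L^\diamond w$. For $v\in\D(G_0)$ we have $(Mu)(v)=0$ and therefore $\ip fv=-\ip{w}{G_0v}$. Thus $w\in\D(D)$ and $Dw=f$, which shows $A_{L,M}\subseteq\A$. For arbitrary $(u,w)\in E_0\times\D(D)$ and $v\in E_0$, formula \eqref{eq:green} gives
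\[
(Mu-L^\diamond w-Dw)(v)=(M\gamma_0u)(\gamma_0v)-\ip{\gamma_1w}{\gamma_0v}_{\BD(G)}.
\]
Since $\gamma_0$ maps $E_0$ onto $V$, this vanishes for all $v$ if and only if $(\gamma_0u,\gamma_1w)\in h$.
\end{proof}

The next lemma is the reason why (H3) can be dropped.

\begin{lem}\label{lem:auto}
Let $(E_0,L,M)$ be admissible and $A_{L,M}\subseteq\A$. Then $G_0\subseteq L\subseteq G$, and $M$ vanishes on $\D(G_0)$. Moreover, $A_{L,M}=A_h$ for a maximal monotone relation $h$ with $(0,0)\in h$, $\D(h)\subseteq E_0$ and
\begin{equation}\label{eq:hM}
\ip yz_{\BD(G)}=(Mx)(z)\qquad((x,y)\in h,\ z\in E_0\cap\BD(G)).
\end{equation}
In particular, $A_{L,K,F}\subseteq\A$ implies \textup{(H3)}.
\end{lem}
\begin{proof}
By Proposition \ref{prop:maxmon} and Theorem \ref{thm:bd} we have $A_{L,M}=A_h$ with $h$ maximal monotone. From $M(0)=0$ we get $(0,0)\in h$, and hence $\D(G_0)\times\D(D_0)\subseteq\D(A_{L,M})$. Comparing $A_{L,M}$ and $\A$ at $(u_0,0)$ and at $(0,w_0)$, we find
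\[
Mu_0=0,\qquad Lu_0=G_0u_0,\qquad-L^\diamond w_0=D_0w_0\qquad(u_0\in\D(G_0),\ w_0\in\D(D_0)).
\]
The last identity says that $\ip{w_0}{Lv}=-\ip{D_0w_0}{v}$ for all $v\in E_0$, that is, $L\subseteq-D_0^*=G$.

Let $(x,y)\in h$ and choose $w$ with $\gamma_1w=y$. Then $(x,w)\in\D(A_{L,M})$, so $x\in E_0$ and $Mx=Dw+L^\diamond w$. Now \eqref{eq:hM} follows from \eqref{eq:green}. Finally, if $M=K^\diamond(1+F)K$, then $(1-\rho)|Ku_0|^2\le\Re(Mu_0)(u_0)=0$ for $u_0\in\D(G_0)$.
\end{proof}

The necessity of both inequalities comes from the following observation.

\begin{lem}\label{lem:necessary}
Let $h\subseteq Y\oplus Y$ and $F\in\Lip_\rho(U)$. Suppose that a map $\tau:\D(h)\to U$ satisfies $\ip yz=\ip{(1+F)(\tau x)}{\tau z}$ for all $(x,y)\in h$ and $z\in\D(h)$. Then $h$ is monotone and satisfies \Tr{} and \Qc{} with $c^2=\frac{1+\rho}{1-\rho}$.
\end{lem}
\begin{proof}
Let $(x_i,y_i)=(x_i',y_i')-(x_i'',y_i'')$, $1\le i\le n$, be differences of elements of $h$. Put
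\[
a_i\coloneqq\tau x_i'-\tau x_i'',\qquad b_i\coloneqq(1+F)(\tau x_i')-(1+F)(\tau x_i''),\qquad p_i\coloneqq p(x_i,y_i).
\]
Then $\ip{x_i}{y_j}=\ip{a_i}{b_j}$ and $|b_i-a_i|\le\rho|a_i|$. Consequently,
\begin{equation}\label{eq:disc}
\sigma^2|a_i|^2+|b_i|^2\le2p_i,\qquad(1-\rho)|a_i|^2\le p_i\le(1+\rho)|a_i|^2 .
\end{equation}
The trace norm of a product is at most the product of the Hilbert--Schmidt norms. So the Gram matrix $\Gamma$ satisfies
\[
\sigma\|\Gamma\|_1\le\sigma\Big(\sum_i|a_i|^2\Big)^{1/2}\Big(\sum_i|b_i|^2\Big)^{1/2}\le\frac12\sum_i\big(\sigma^2|a_i|^2+|b_i|^2\big)\le\sum_ip_i .
\]
Moreover, \eqref{eq:disc} yields $|a_i|^2\le p_i/(1-\rho)$ and $|b_j|^2\le(1+\rho)p_j$, which gives \Qc.
\end{proof}

We turn to the converse, where a closed linear operator has to be produced from a nonlinear relation. We begin with finitely many vectors. The next lemma is one half of Alberti's formula for the transition probability \cite{Alberti}; we include the short proof.

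\begin{lem}\label{lem:finite}
Let $x_1,\dots,x_n,y_1,\dots,y_n\in Y$ and $\epsilon>0$. There is a positive, boundedly invertible $S\in L(Y)$ with
\[
\sum_i\big(\ip{x_i}{Sx_i}+\ip{y_i}{S^{-1}y_i}\big)\le2\big\|(\ip{x_i}{y_j})_{i,j}\big\|_1+\epsilon .
\]
\end{lem}
\begin{proof}
Taking $S=1$ on the orthogonal complement of the given vectors, we may assume that $\dim Y<\infty$. Let $X,Z:\mathbb C^n\to Y$ have the columns $x_i$ and $y_i$, respectively, so that the Gram matrix is $X^*Z$. For $\delta>0$ put
\[
P\coloneqq XX^*+\delta,\quad Q\coloneqq ZZ^*+\delta,\quad B\coloneqq(P^{1/2}QP^{1/2})^{1/2},\quad S\coloneqq P^{-1/2}BP^{-1/2}.
\]
The sum in question is at most $\tr(SP)+\tr(S^{-1}Q)=2\tr B=2\|Q^{1/2}P^{1/2}\|_1$. As $\delta\to0$, this tends to $2\|(ZZ^*)^{1/2}(XX^*)^{1/2}\|_1$, which equals $2\|X^*Z\|_1$ by polar decomposition.
\end{proof}

In general $S$ degenerates as the number of vectors grows. We therefore work with $R=(1+S)^{-1}$, which stays in the convex set
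\[
\mathcal K\coloneqq\{R\in L(Y)\,|\,0\le R\le1\}.
\]
This set is compact in the weak operator topology. For $R\in\mathcal K$ we define a linear operator $T_R$ in $Y$, whose domain is the range of $R^{1/2}$, by
\[
T_RR^{1/2}\xi\coloneqq(1-R)^{1/2}\xi\qquad(\xi\in(\ker R)^\perp).
\]
Its graph is an isometric image of $(\ker R)^\perp$, so $T_R$ is closed. Since $R^{1/2}$ and $(1-R)^{1/2}$ commute,
\begin{equation}\label{eq:dual}
\ip{T_Rx}{T_{1-R}y}=\ip xy\qquad(x\in\D(T_R),\ y\in\D(T_{1-R})).
\end{equation}
Let $\nu_R(x)\coloneqq|T_Rx|^2$ for $x\in\D(T_R)$, and $\nu_R(x)\coloneqq\infty$ otherwise. Then
\begin{equation}\label{eq:sup}
\nu_R(x)+|x|^2=\sup_{\zeta\in Y}\big(2\Re\ip x\zeta-\ip{\zeta}{R\zeta}\big).
\end{equation}
Indeed, if $x=R^{1/2}\xi$ with $\xi\in(\ker R)^\perp$, both sides equal $|\xi|^2$. If the supremum has a finite value $s$, then $|\ip x\zeta|^2\le s|R^{1/2}\zeta|^2$ for all $\zeta$, and the Riesz theorem shows that $x$ is of this form. By \eqref{eq:sup}, the map $R\mapsto\nu_R(x)$ is convex and lower semicontinuous on $\mathcal K$.

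\begin{prop}\label{prop:factor}
Let $h\subseteq Y\oplus Y$ be maximal monotone with $(0,0)\in h$, and assume \Tr. Then $h=T^*(1+F)T$ for a closed linear operator $T:\D(T)\subseteq Y\to Y$ and some $F\in\Lip_\rho(Y)$.
\end{prop}
\begin{proof}
For $(x,y)\in\Delta h$ consider the convex, lower semicontinuous function
\[
\varphi_{x,y}:\mathcal K\to(-\infty,\infty],\qquad R\mapsto\nu_R(x)+\nu_{1-R}(y)-\frac2\sigma\,p(x,y).
\]
We claim that there is one $R\in\mathcal K$ at which all these functions are nonpositive.

Fix $(x_1,y_1),\dots,(x_n,y_n)\in\Delta h$ with Gram matrix $\Gamma$, and write $\varphi_i\coloneqq\varphi_{x_i,y_i}$. If the $i$-th increment is repeated $k_i$ times, the Gram matrix becomes $W\Gamma W^*$ for a matrix $W$ with $W^*W=\operatorname{diag}(k_1,\dots,k_n)$. Its trace norm is that of $(\sqrt{k_ik_j}\ip{x_i}{y_j})_{i,j}$. By homogeneity and continuity, the inequality in \Tr{} therefore holds for the family $(\sqrt{t_i}x_i,\sqrt{t_i}y_i)_i$ with arbitrary weights $t_i\ge0$.

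Let $\mathcal K_0$ be the convex set of those $R\in\mathcal K$ for which $R$ and $1-R$ are boundedly invertible. These are the operators $R=(1+S)^{-1}$ with $S\in L(Y)$ positive and boundedly invertible. For them $\nu_R(x)=\ip x{Sx}$ and $\nu_{1-R}(y)=\ip y{S^{-1}y}$. Lemma \ref{lem:finite}, applied to the weighted family, now gives
\begin{equation}\label{eq:inf}
\inf_{R\in\mathcal K_0}\sum_it_i\varphi_i(R)\le0\qquad(t_1,\dots,t_n\ge0).
\end{equation}
The set
\[
\mathcal O\coloneqq\{s\in\mathbb R^n\,|\,\exists R\in\mathcal K_0\ \forall i:\varphi_i(R)<s_i\}
\]
is nonempty, open and convex, and it is stable under increasing coordinates. Suppose that $(\epsilon,\dots,\epsilon)\notin\mathcal O$ for some $\epsilon>0$. Then separation yields $t_i\ge0$ with $\sum_it_i=1$ and $\sum_it_is_i\ge\epsilon$ for all $s\in\mathcal O$, which contradicts \eqref{eq:inf}. Hence the closed sets $\{R\in\mathcal K\,|\,\varphi_{x,y}(R)\le\epsilon\}$, where $(x,y)\in\Delta h$ and $\epsilon>0$, have the finite intersection property. The claim follows by compactness.

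With this $R$, put $T\coloneqq\sigma^{-1/2}T_R$ and $T'\coloneqq\sigma^{1/2}T_{1-R}$. Then $h\subseteq\Delta h\subseteq\D(T)\times\D(T')$. By \eqref{eq:dual}, the inequality $\varphi_{x,y}(R)\le0$ reads $\sigma^2|Tx|^2+|T'y|^2\le2\Re\ip{Tx}{T'y}$, that is,
\[
|T'y-Tx|\le\rho|Tx|\qquad((x,y)\in\Delta h).
\]
As $T$ and $T'$ are linear, $\{(Tx,T'y-Tx)\,|\,(x,y)\in h\}$ is thus the graph of a map with Lipschitz constant at most $\rho$ which sends $0$ to $0$. By Theorem \ref{thm:tools}(c) it extends to some $F\in\Lip_\rho(Y)$. For $(x,y)\in h$ and $z\in\D(T)$ we obtain from \eqref{eq:dual}
\[
\ip yz=\ip{T'y}{Tz}=\ip{(1+F)(Tx)}{Tz}.
\]
So $h\subseteq T^*(1+F)T$. Equality follows from Lemma \ref{lem:dense} and the maximality of $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i)$\Rightarrow$(ii). By (H3) we have $Ku=K\gamma_0u$ for $u\in E_0$, so $A_{L,K,F}\subseteq\A$ by Lemma \ref{lem:transfer}. Two restrictions of $\A$ with the same domain are equal.

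(ii)$\Rightarrow$(iii). Apply Lemma \ref{lem:auto}, and then Lemma \ref{lem:necessary} with $\tau=K|_{\D(h)}$.

(iii)$\Rightarrow$(i). Write $h=T^*(1+F)T$ according to Proposition \ref{prop:factor}. As in \cite[Lemma 3.8]{Tr15} we set $U\coloneqq\BD(G)$ and
\begin{equation}\label{eq:data}
E_0\coloneqq\{u\in\D(G)\,|\,\gamma_0u\in\D(T)\},\qquad L\coloneqq G|_{E_0},\qquad K\coloneqq T\gamma_0 .
\end{equation}
Since $G$ and $T$ are closed and $\gamma_0$ is continuous on $\D_G$, the operator $\binom LK$ is closed. We equip $E_0$ with its graph norm. As $\gamma_0$ vanishes on the dense subspace $\D(G_0)$, the conditions (H1)--(H3) hold. We have $E_0\cap\BD(G)=\D(T)$, and Lemma \ref{lem:transfer} gives $A_{L,K,F}=A_h=A$.
\end{proof}

For Theorem \ref{thm:two} we have to get from two increments to arbitrarily many. The difficulty is that linear combinations of increments need not be increments. We overcome it by comparing $h$ with a linear relation.

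\begin{lem}\label{lem:linearize}
Let $h\subseteq Y\oplus Y$ be maximal monotone and assume \Qc. Then there is a linear maximal monotone relation $h_0\subseteq Y\oplus Y$ such that every $(\xi,\eta)\in h_0$ satisfies
\begin{equation}\label{eq:cross}
\max\big\{|\ip x\eta|^2,|\ip\xi y|^2\big\}\le c^2\,p(x,y)\,p(\xi,\eta)\qquad((x,y)\in\Delta h).
\end{equation}
\end{lem}
\begin{proof}
Let $\mathcal C$ be the set of all $(\xi,\eta)\in Y\oplus Y$ satisfying $p(\xi,\eta)\ge0$ and \eqref{eq:cross}. Then $\Delta h\subseteq\mathcal C$ and $\mathrm i\mathcal C=\mathcal C$. For $z\in Y$ the set $\mathcal C_z\coloneqq\{\xi\,|\,(\xi,z-\xi)\in\mathcal C\}$ is closed and convex, because $p(\xi,z-\xi)=\Re\ip\xi z-|\xi|^2$ is concave in $\xi$.

Let $\mathfrak m$ be as in Theorem \ref{thm:tools}(d) for the group $(Y,+)$. For a bounded map $g:Y\to Y$ define $\mathfrak m(g)\in Y$ by $\Re\ip{\mathfrak m(g)}\zeta=\mathfrak m(\Re\ip{g(\cdot)}\zeta)$ for $\zeta\in Y$. This mean is additive and translation invariant. By separation, $\mathfrak m(g)$ lies in the closed convex hull of the values of $g$. With $J_h\coloneqq(1+h)^{-1}$ put
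\[
g_z(a)\coloneqq J_h(a+z)-J_h(a),\qquad J_1z\coloneqq\mathfrak m(g_z)\qquad(a,z\in Y).
\]
We have $|g_z(a)|\le|z|$ and $(g_z(a),z-g_z(a))\in\Delta h$. Hence $|J_1z|\le|z|$ and $J_1z\in\mathcal C_z$. Since $g_{z+z'}(a)=g_z(a+z')+g_{z'}(a)$, the map $J_1$ is additive, and therefore real linear. It follows that
\[
Jz\coloneqq\tfrac12\big(J_1z-\mathrm iJ_1(\mathrm iz)\big)
\]
is complex linear. Moreover, $Jz\in\mathcal C_z$, as $\mathcal C_{\mathrm iz}=\mathrm i\mathcal C_z$. Thus $h_0\coloneqq\{(Jz,z-Jz)\,|\,z\in Y\}$ is a linear subspace of $\mathcal C$, and in particular monotone. It is maximal monotone because $1+h_0$ is onto.
\end{proof}

\begin{prop}\label{prop:QT}
A maximal monotone relation which satisfies \Qc{} also satisfies \Tr{} with $\rho=\sqrt{1-c^{-4}}$.
\end{prop}
\begin{proof}
Let $h$ be such a relation and let $h_0$ be as in Lemma \ref{lem:linearize}. Let $(x_1,y_1),\dots,(x_n,y_n)\in\Delta h$ and $p_i\coloneqq p(x_i,y_i)$. For $\lambda>0$ choose $(\xi_i,\eta_i)\in h_0$ with $\xi_i+\lambda\eta_i=x_i$. By \eqref{eq:cross},
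\[
p(\xi_i,\eta_i)+\lambda|\eta_i|^2=\Re\ip{x_i}{\eta_i}\le c\sqrt{p_i\,p(\xi_i,\eta_i)} .
\]
Hence $p(\xi_i,\eta_i)\le c^2p_i$ and $|x_i-\xi_i|^2=\lambda^2|\eta_i|^2\le\lambda c^2p_i$.

Let $(w_{ij})$ be a unitary $n\times n$ matrix. The pairs $(\tilde\xi_j,\tilde\eta_j)\coloneqq\sum_iw_{ij}(\xi_i,\eta_i)$ belong to $h_0$, and unitarity gives $\sum_jp(\tilde\xi_j,\tilde\eta_j)=\sum_ip(\xi_i,\eta_i)\le c^2\sum_ip_i$. Using \eqref{eq:cross} once more, we get
\[
\Big|\sum_{i,j}\overline{w_{ij}}\ip{\xi_i}{y_j}\Big|=\Big|\sum_j\ip{\tilde\xi_j}{y_j}\Big|\le c\sum_j\sqrt{p_j\,p(\tilde\xi_j,\tilde\eta_j)}\le c^2\sum_jp_j .
\]
Letting $\lambda\to0$, we may replace $\xi_i$ by $x_i$ on the left. The supremum of the resulting expression over all unitary matrices is $\|(\ip{x_i}{y_j})_{i,j}\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
If (ii) of Theorem \ref{thm:main} holds, then Lemmas \ref{lem:auto} and \ref{lem:necessary} give the stated properties of $h$ with $c^2=\frac{1+\rho}{1-\rho}$. Conversely, these properties imply (iii) with $\rho=\sqrt{1-c^{-4}}$ by Proposition \ref{prop:QT}.
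\end{proof}

It remains to see what the trace norm condition means for linear relations.

\begin{prop}\label{prop:linear}
Let $h\subseteq Y\oplus Y$ be linear and monotone, and let $\rho=\sin\theta$ with $0\le\theta<\frac\pi2$. Then $h$ satisfies \Tr{} if and only if $|\Im\ip xy|\le\tan\theta\,\Re\ip xy$ for all $(x,y)\in h$.
\end{prop}
\begin{proof}
The sector condition is the case $n=1$ of \Tr. Assume that it holds, and write a Gram matrix of elements of $h=\Delta h$ as $\Gamma=P+\mathrm iQ$ with $P,Q$ Hermitian. By linearity, $P\ge0$ and $\pm Q\le\tan\theta\,P$. Thus $\Gamma=P^{1/2}(1+\mathrm iB)P^{1/2}$ with $B$ Hermitian and $\|B\|\le\tan\theta$. This gives $\|\Gamma\|_1\le\|1+\mathrm iB\|\tr P\le\tr P/\cos\theta$.
\end{proof}

\begin{rem}\leavevmode
\begin{enumerate}[(a)]
\item For $\rho=0$ we have $F=0$, so (iii) of Theorem \ref{thm:main} forces $h$ to be linear. By Proposition \ref{prop:linear}, (iii) then says that $h$ is linear, symmetric and maximal monotone, which is the same as selfadjoint and maximal monotone. So for $\rho=0$ the equivalence of (i) and (iii) is \cite[Theorem 3.2]{Tr15}.
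\item Being the gradient of a convex function, the usual nonlinear substitute for selfadjointness, does not imply \Qc. The map $x\mapsto|x|^2x$ on $\mathbb C$ has the increments $(t,t^3)$ and $(1,1)$, and $t^2\le c^2t^4$ fails for small $t>0$.
\end{enumerate}
\end{rem}

\section{Sharpness and two extensions}

We first show that the exponent in the relation $\sqrt{1-\rho^2}=c^{-2}$ of Theorem \ref{thm:two} is optimal in general, and that the number of increments in Theorem \ref{thm:main} cannot be bounded independently of $\rho$.

\begin{prop}\label{prop:sharp}
Let $n\in\mathbb N$ and $\dim Y\ge n$. There is a maximal monotone relation $h\subseteq Y\oplus Y$ with $(0,0)\in h$ and the following properties.
\begin{enumerate}[(a)]
\item $h$ satisfies \Qc{} with $c^2=32n$, but it satisfies \Tr{} only if $\sqrt{1-\rho^2}\le64c^{-2}$.
\item If $m\in\mathbb N$ and $n>128m$, then for some $\rho<1$ the inequality in \Tr{} holds for all families of at most $m$ increments, although \Tr{} fails.
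\end{enumerate}
\end{prop}
\begin{proof}
We construct a monotone Lipschitz map $N$ on $\mathbb C^n$ with $N(0)=0$. Identifying $\mathbb C^n$ with a subspace of $Y$ and composing $N$ with the orthogonal projection onto it, we obtain a map $h$ on $Y$ with the same Gram matrices. It is maximal monotone by Theorem \ref{thm:tools}(a),(b).

Let $(e_i)$ be the standard basis and $(f_j)$ the orthonormal Fourier basis of $\mathbb C^n$, so that $|\ip{e_i}{f_j}|=n^{-1/2}$. For the norms $\|z\|_e\coloneqq\sum_i|\ip{e_i}z|$ and $\|z\|_f\coloneqq\sum_j|\ip{f_j}z|$ we have
\begin{equation}\label{eq:fourier}
|\ip z{y}|\le n^{-1/2}\|z\|_e\|y\|_f,\qquad\max\{\|z\|_e,\|z\|_f\}\le\sqrt n\,|z| .
\end{equation}
Let $(v_k,s_k)$, $1\le k\le2n$, run through the pairs $(e_i,1/n)$ and $(f_j,n)$. Choose points $a_k$ whose closed unit balls are pairwise disjoint and do not contain $0$. Let $\chi:\mathbb C^n\to[0,1]$ be smooth, supported in the unit ball and equal to $1$ near $0$. Let $\psi:\mathbb R\to\mathbb R$ be smooth and bounded with $0\le\psi'\le1$ and $\psi(t)=t$ near $0$. For $\epsilon>0$ put
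\[
N(x)\coloneqq x+\sum_{k=1}^{2n}(s_k-1)\,\chi(x-a_k)\,\epsilon\,\psi\big(\epsilon^{-1}\Re\ip{v_k}{x-a_k}\big)\,v_k .
\]
The terms of the real derivative $N'$ in which $\chi$ is differentiated are of order $\epsilon$, uniformly in $x$. We can therefore fix $\epsilon$ so small that for every $x$ there are an index $k$ and a number $\mu$ between $1$ and $s_k$ with the following property. If $z=tv_k+z^\perp$ with $t=\Re\ip{v_k}z$, then
\[
y\coloneqq N'(x)z=y_0+r,\qquad y_0\coloneqq\mu tv_k+z^\perp,\qquad|r|\le\frac{|z|}{2n}.
\]
Put $p_0\coloneqq p(z,y_0)=\mu t^2+|z^\perp|^2\ge|z|^2/n$. If $(v_k,s_k)=(e_i,1/n)$, then $1/n\le\mu\le1$ and
\[
\|z\|_e\le|t|+\sqrt n|z^\perp|\le\sqrt{2np_0},\qquad\|y_0\|_f\le\sqrt n|y_0|\le\sqrt{np_0}.
\]
If $(v_k,s_k)=(f_j,n)$, then $1\le\mu\le n$ and
\[
\|z\|_e\le\sqrt n|z|\le\sqrt{np_0},\qquad\|y_0\|_f\le\mu|t|+\sqrt n|z^\perp|\le\sqrt{2np_0}.
\]
Furthermore, $p(z,y)\ge p_0/2$ and $\|r\|_f\le\frac12\sqrt{p_0}$. In both cases we conclude that
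\begin{equation}\label{eq:ef}
\|z\|_e^2\le4n\,p(z,y),\qquad\|y\|_f^2\le8n\,p(z,y).
\end{equation}
For fixed $z$, these inequalities define a closed convex set of vectors $y$. Since $N(x+z)-N(x)=\int_0^1N'(x+sz)z\,\mathrm ds$, they hold for all increments $(z,y)$ of $N$. So $N$ is monotone, and \eqref{eq:fourier} and \eqref{eq:ef} give \Qc{} with $c^2=32n$.

For small real $t$ we have $N(a_k+tv_k)-N(a_k)=s_ktv_k$. Hence, for small $\delta>0$, the $2n$ pairs $(\delta e_i,\delta e_i/n)$ and $(\delta f_j/n,\delta f_j)$ are increments. The values of $p$ on them add up to $2\delta^2$. Their Gram matrix contains the block $\delta^2(\ip{e_i}{f_j})_{i,j}$, which has trace norm $n\delta^2$. Thus \Tr{} forces $\sigma\le2/n=64c^{-2}$, and (a) is proved.

By \Qc, the Gram matrix $\Gamma$ of at most $m$ increments has Hilbert--Schmidt norm at most $c\sum_ip(x_i,y_i)$. Hence $\|\Gamma\|_1\le\sqrt{32mn}\sum_ip(x_i,y_i)$. If $n>128m$, then $\sigma\coloneqq(32mn)^{-1/2}>2/n$, which gives (b).
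\end{proof}

Next we determine the boundary relations of all admissible triples. By Remark \ref{rem:classes}(b), the second part of the following theorem covers the full linear class of \cite{SW}.

\begin{thm}\label{thm:full}
Let $A\subseteq\A$.
\begin{enumerate}[(a)]
\item $A=A_{L,M}$ for an admissible triple $(E_0,L,M)$ if and only if $A=A_h$ for a maximal monotone relation $h$ such that $(0,0)\in h$ and $1+h$ satisfies \Qc{} for some $c\ge1$.
\item $A=A_{L,M}$ for an admissible triple with linear $M$ if and only if $A=A_h$ for a linear maximal monotone relation $h$ such that, for some $C\ge0$,
\[
|\Im\ip xy|\le C\big(|x|^2+\Re\ip xy\big)\qquad((x,y)\in h).
\]
\end{enumerate}
\end{thm}
\begin{proof}
Norms and inner products without index are those of $\BD(G)$.

(a) Let $A=A_{L,M}$, let $h$ be as in Lemma \ref{lem:auto}, and let $\beta$ be a Lipschitz constant of $M$. Let $(x,y),(x',y')\in\Delta h$. From \eqref{eq:hM}, \eqref{eq:elliptic} and $L\subseteq G$ we get
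\[
|\ip x{x'+y'}|\le|x||x'|+\beta|x|_{E_0}|x'|_{E_0},\qquad\max\{|x|^2,\alpha|x|_{E_0}^2\}\le p(x,x+y),
\]
and the second estimate holds for $(x',y')$ as well. So $1+h$ satisfies \Qc{} with $c=1+\beta/\alpha$.

Conversely, let $h$ be as stated. Then $1+h$ is maximal monotone by Theorem \ref{thm:tools}(a). Propositions \ref{prop:QT} and \ref{prop:factor} give $1+h=T^*(1+F)T$ with $F\in\Lip_\rho(\BD(G))$ for some $\rho<1$. Define $E_0,L,K$ by \eqref{eq:data}, again with the graph norm on $E_0$, and put
\[
(Mu)(v)\coloneqq\ip{(1+F)(Ku)}{Kv}-\ip{\gamma_0u}{\gamma_0v}\qquad(u,v\in E_0).
\]
Then $M$ is Lipschitz continuous, $M(0)=0$ and $(Mu)(v)=(M\gamma_0u)(\gamma_0v)$. Moreover,
\begin{equation}\label{eq:hfull}
(x,y)\in h\iff x\in\D(T)\ \text{ and }\ \forall z\in\D(T):\ip yz=(Mx)(z).
\end{equation}
Hence $\Re(Mu-Mv)(u-v)\ge0$ for $u,v\in\D(h)$. This extends to $\D(T)$ by Lemma \ref{lem:dense} and continuity, and then to $E_0$. The left-hand side of \eqref{eq:elliptic} is therefore at least $|u-v|_{\D_G}^2$. It is also at least $(1-\rho)|K(u-v)|^2$, since $\gamma_0$ is a contraction. So the triple is admissible, and Lemma \ref{lem:transfer} together with \eqref{eq:hfull} gives $A_{L,M}=A_h$.

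(b) If $M$ is linear, so is $h$. The estimate follows by applying \Qc{} for $1+h$ to two equal increments. Conversely, the estimate implies that $1+h$ satisfies \Tr{} for some $\rho<1$, by Proposition \ref{prop:linear}. So Proposition \ref{prop:factor} and the construction in (a) apply. By \eqref{eq:hfull} the map $M$ is linear on $\D(h)$. By density it is linear on $\D(T)$, and hence on $E_0$.
\end{proof}

Finally we drop the assumption $A\subseteq\A$, so that, for instance, damping in the interior is allowed. The role of the boundary relation is then taken by the partial inverse
\[
A^\flat\coloneqq\big\{\big((u,g),(f,w)\big)\,\big|\,(u,w)\in\D(A),\ A(u,w)=(f,g)\big\}
\]
in the sense of Spingarn \cite{Spingarn}. For linear relations, such a transformation is used in \cite{AH} to match nonnegative selfadjoint relations with maximal accretive relations that are selfadjoint in an indefinite inner product.

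\begin{thm}\label{thm:intrinsic}
Let $A:\D(A)\subseteq E\oplus H\to E\oplus H$ be a map and let $0\le\rho<1$. Then $A=A_{L,K,F}$ for some $E_0,U,L,K$ satisfying \textup{(H1)} and \textup{(H2)} and some $F\in\Lip_\rho(U)$ if and only if the following conditions hold.
\begin{enumerate}[(a)]
\item $A$ is maximal monotone and $A(0,0)=(0,0)$.
\item $A^\flat$ satisfies \Tr.
\item If $A(u_k,w_k)=(f_k,g_k)$ with $u_k\to0$ in $E$, $g_k\to g$ in $H$ and $\sup_k\Re(\ip{u_k}{f_k}+\ip{g_k}{w_k})<\infty$, then $g=0$.
\end{enumerate}
\end{thm}
\begin{proof}
The equation $A_{L,K,F}(u,w)=(f,g)$ means that $u\in E_0$, $g=Lu$ and
\begin{equation}\label{eq:weak}
\ip fv_E+\ip w{Lv}_H=\ip{(1+F)(Ku)}{Kv}_U\qquad(v\in E_0).
\end{equation}
Let $A=A_{L,K,F}$. Then (a) follows from Proposition \ref{prop:maxmon}, and (b) from Lemma \ref{lem:necessary} with $\tau(u,Lu)\coloneqq Ku$. In the situation of (c), formula \eqref{eq:weak} with $v=u_k$ shows that $(Ku_k)$ is bounded. So $(u_k)$ is bounded in $E_0$ and hence tends to $0$ weakly in $E_0$. Thus $g_k=Lu_k$ tends to $0$ weakly, and $g=0$.

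Now assume (a)--(c). Exchanging $w$ and $g$ preserves monotonicity and inclusions of relations, so $A^\flat$ is maximal monotone. By Proposition \ref{prop:factor} we have $A^\flat=T^*(1+F)T$, where $Y=U=E\oplus H$. Let $(0,g)\in\D(T)$. By Lemma \ref{lem:dense} there are $(x_k,y_k)\in A^\flat$ with $x_k\to(0,g)$ in $\D_T$. Since $p(x_k,y_k)\le(1+\rho)|Tx_k|^2$ is bounded, (c) gives $g=0$. Hence $\D(T)$ is the graph of a linear operator $L:E_0\subseteq E\to H$.

Put $Ku\coloneqq T(u,Lu)$. Then $\binom LK$ is closed because $T$ is, and we equip $E_0$ with the graph norm. If $f\in E$ is orthogonal to $E_0$, then $((0,0),(f,0))\in T^*(1+F)T=A^\flat$. This means $A(0,0)=(f,0)$, so $f=0$. Thus (H1) and (H2) hold. In view of \eqref{eq:weak}, the identity $A^\flat=T^*(1+F)T$ says that $A=A_{L,K,F}$.
\end{proof}

Condition (c) cannot be omitted: if $H\ne\{0\}$, the identity on $E\oplus H$ satisfies (a) and (b), but not (c).

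\end{document}
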